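# A SHORT PROOF OF PRETZEL'S THEOREM ON THE ITERATIVE SCALING PROCEDURE

Claude

*Autonomous unpublished manuscript*

The iterative scaling procedure (ISP), used by Deming and Stephan [5] and also known as Sinkhorn's algorithm, tries to give a non-negative matrix prescribed positive row and column sums by rescaling its rows and its columns in turn. Pretzel [7] proved that it succeeds exactly when some non-negative matrix with these sums vanishes wherever the initial matrix does. He also identified the cells that tend to zero, and showed that deleting them at the outset gives a matrix which is diagonally equivalent to the limit and leads to the same limit. Idel [6] surveys the subject.

Convergence has been proved many times, notably by Sinkhorn and Knopp [9] in the doubly stochastic case, and by Bregman [1], Csiszár [3] and Pukelsheim [8] in general. That the *sums* converge follows quickly from the monotonicity of an auxiliary function. The remaining work is to pass from the sums to the *entries*. Pretzel takes limits of subsequences and compares them by two inductions over a connected graph. The shortest route known to us is Csiszár's (see also [4] and [6, §3.4]). It extracts a convergent subsequence and then uses a Pythagorean identity for relative entropy to identify its limit and to control the whole sequence. The assertions about deleted cells need a further argument; for these, Brossard and Leuridan [2], who also treat the divergent case, adapt Pretzel's.

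Here the passage from sums to entries is made by one observation: *corresponding entries of two diagonally equivalent matrices differ by no more than the total difference between their row and column sums* (Lemma 1). To prove it one adds up some rows and subtracts some columns. It shows that the iterates form a Cauchy sequence, and the same inequality shows that deleting cells leaves the limit unchanged. We thus obtain the whole of Pretzel's main theorem, together with an error bound (Theorem 1), without subsequences, connected components, a separate uniqueness theorem or an extremal description of the limit. Two short supplements, not needed for that proof, recover the order $1/n$ of convergence found by Wang [10] and treat the case in which some sums are left unspecified.

The auxiliary function in Proposition 1 is not new. Up to a constant it is the relative entropy used in [1] and [3], and it is a logarithmic form of the products in [7] and [9]. The use of a closed subspace to obtain diagonal equivalence is standard for exponential families (see [4, Chapter 3]). Lemma 1 is a matrix form of the "no-gain" principle, by which no branch of a resistor network carries more current than is fed into the network (see, for example, [11]). The nearest estimate we know for the ISP is [10, Lemma 3.6], which bounds the cells that vanish in the limit by means of a block decomposition. Our contribution is to apply the principle to an arbitrary pair of scalings and to base the convergence proof on it.

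Throughout, matrices are real and non-negative. Two matrices $M$ and $P$ are *diagonally equivalent* if $p_{ij}=m_{ij}u_i/v_j$ for some positive numbers $u_i$, $v_j$. The *pattern* of a matrix is the set of its non-zero cells.

A *line* is a row or a column. Each line $L$ has a desired sum $t_L>0$, and $s_L(M)$ denotes its actual sum in $M$. The *error* of $M$ is

$$E(M)=\sum_L |s_L(M)-t_L|.$$

We call $B$ *admissible* for $A$ if it has the desired sums and its pattern is contained in that of $A$.

The ISP starts from $A^{(0)}=A$. It forms $A^{(n+1)}$ by multiplying each line $L$ of one kind in $A^{(n)}$ by $t_L/s_L(A^{(n)})$, rows and columns being taken alternately. This is possible provided that $A$ has no zero line, which is so whenever an admissible matrix exists. All the iterates are diagonally equivalent to $A$ and hence to one another.

**THEOREM 1.** *Let $A$ and positive desired sums be given. The* ISP *converges to a matrix $Q$ with these sums if and only if some matrix is admissible for $A$. In that case:*

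(i) *$Q$ is admissible, and its pattern contains that of every admissible matrix;*

(ii) *the matrix $A'$ that agrees with $A$ on the pattern of $Q$ and is zero elsewhere is diagonally equivalent to $Q$;*

(iii) *the* ISP *started from $A'$ also converges to $Q$;*

(iv) *$|a^{(n)}_{ij}-q_{ij}|\leqslant E(A^{(n)})$ for all $i$, $j$ and $n$.*

Apart from the additional statement (iv), this is Theorem 1 of [7]. We begin with the inequality on which the proof rests.

**LEMMA 1.** *If $M$ and $P$ are diagonally equivalent, then $|p_{kl}-m_{kl}|\leqslant E(M)+E(P)$ for every cell $(k,l)$.*

*Proof.* Write $p_{ij}=m_{ij}u_i/v_j$ and $D=P-M$. By symmetry we may suppose that $d_{kl}>0$, so that $u_k>v_l$. Add up the rows of $D$ with $u_i\geqslant u_k$ and subtract the columns with $v_j\geqslant u_k$, obtaining

$$T=\sum_{i:\,u_i\geqslant u_k}\ \sum_j d_{ij}\;-\sum_{j:\,v_j\geqslant u_k}\ \sum_i d_{ij}. \tag{1}$$

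A cell that is both added and subtracted cancels. A cell that is only added has $u_i>v_j$, so $d_{ij}\geqslant0$. A cell that is only subtracted has $u_i<v_j$, so $d_{ij}\leqslant0$. Thus no cell contributes a negative amount, and $(k,l)$ contributes $d_{kl}$. Hence

$$d_{kl}\leqslant T\leqslant\sum_L|s_L(P)-s_L(M)|\leqslant E(M)+E(P). \qquad\square$$

Next we show that the sums converge.

**PROPOSITION 1.** *If $B$ is admissible for $A$, then $E(A^{(n)})\to0$, and $a^{(n)}_{ij}$ is bounded away from $0$ whenever $b_{ij}>0$.*

*Proof.* Put

$$h(M)=\sum_{ij}\,(m_{ij}-b_{ij}\log m_{ij}),$$

the logarithmic term being omitted when $b_{ij}=0$. The iterates have the pattern of $A$, so $h_n=h(A^{(n)})$ is finite. Each summand is bounded below, being least at $m_{ij}=b_{ij}$.

Consider a line with actual sum $s$ and desired sum $t$. The entries of $B$ in this line add up to $t$, so multiplying the line by $t/s$ lowers $h$ by

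$$s-t-2t\log\sqrt{s/t}\;\geqslant\;(\sqrt s-\sqrt t)^2,$$

where we have used $\log z\leqslant z-1$. For $n\geqslant1$, the lines of $A^{(n)}$ that are not about to be scaled already have the desired sums. Therefore

$$h_n-h_{n+1}\geqslant\sum_L\Bigl(\sqrt{s_L(A^{(n)})}-\sqrt{t_L}\Bigr)^2. \tag{2}$$

The sequence $h_n$ is non-increasing and bounded below, so the left side tends to $0$, and hence $E(A^{(n)})\to0$.

Since $h_n\leqslant h_0$ and all the summands are bounded below, each summand is also bounded above along the sequence. When $b_{ij}>0$, this keeps $a^{(n)}_{ij}$ away from $0$. $\square$

*Proof of Theorem 1.* Zeros of $A$ remain zero, so a limit with the desired sums is itself admissible.

Conversely, let $B$ be any admissible matrix. By Lemma 1,

$$|a^{(n)}_{ij}-a^{(n')}_{ij}|\leqslant E(A^{(n)})+E(A^{(n')}).$$

By Proposition 1 the iterates therefore form a Cauchy sequence, and their limit $Q$ has $E(Q)=0$ and is positive wherever $B$ is. As $Q$ does not depend on $B$, this proves convergence and (i). Letting $n'\to\infty$ gives (iv).

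Let $S$ be the pattern of $Q$. The vectors $\bigl(\log(a^{(n)}_{ij}/a_{ij})\bigr)_{(i,j)\in S}$ lie in the linear subspace of $\mathbb R^S$ consisting of the vectors of the form $(\xi_i+\eta_j)$. This subspace is closed, so it contains their limit. Thus $q_{ij}=e^{\xi_i}a_{ij}e^{\eta_j}$ on $S$ for some real $\xi_i$, $\eta_j$. Both $Q$ and $A'$ vanish off $S$, and (ii) follows.

Finally, $Q$ is admissible for $A'$, so the iterates $M$ of $A'$ satisfy $E(M)\to0$ by Proposition 1. They are diagonally equivalent to $Q$ by (ii), so Lemma 1 gives $|m_{ij}-q_{ij}|\leqslant E(M)\to0$. This is (iii). $\square$

The bound (iv) also gives the speed of convergence. Wang [10] showed that the error is $O(1/n)$, with explicit constants that we do not attempt to recover; the order cannot be improved in general (see [2] and [10]). We follow his plan of bounding the remaining decrease of $h$ by the error, but (iv) replaces the block decomposition that he uses for this step.

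**COROLLARY 1.** *If an admissible matrix exists, then $E(A^{(n)})$ and $|a^{(n)}_{ij}-q_{ij}|$ are $O(1/n)$, with a constant depending on $A$ and the desired sums.*

*Proof.* Let $n\geqslant1$ and $E_n=E(A^{(n)})$. The next step changes the entries by a total of $E_n$ in absolute value. It corrects the lines of one kind, and those of the other kind were correct before it, so $E_{n+1}\leqslant E_n$.

All line sums are at most $\sum b_{ij}$, so (2) gives $h_n-h_{n+1}\geqslant\gamma E_n^2$ for a constant $\gamma>0$. The entries whose logarithms occur in $h$ are bounded away from $0$, so $h_n$ decreases to $h(Q)$, and (iv) gives $h_n-h(Q)\leqslant CE_n$ for a constant $C$. Hence

$$\gamma nE_{2n}^2\leqslant h_n-h_{2n}\leqslant CE_n .$$

With $w_n=nE_n$ and $K=4C/\gamma$ this reads $w_{2n}^2\leqslant Kw_n$. By induction $w_n\leqslant\max(K,w_1)$ when $n$ is a power of $2$. By monotonicity $E_n\leqslant2\max(K,w_1)/n$ for all $n\geqslant 1$, and (iv) completes the proof. $\square$

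Suppose now that desired sums are specified for only some of the lines, and that the procedure is modified so as never to scale the others. The error and admissibility then refer to the specified lines alone.

**THEOREM 2.** *Let positive desired sums be specified for any set of rows and columns. Then Theorem 1 holds for the modified procedure. If, moreover, an admissible matrix exists and the limit $Q$ has no zero line, then the ordinary* ISP *started from $A$, with all the line sums of $Q$ as desired sums, also converges to $Q$.*

*Proof.* Restrict diagonal equivalence by requiring $u_i=1$ and $v_j=1$ on unspecified lines. We check that Lemma 1 remains true. If $u_k>1$, only specified lines occur in (1). If $u_k\leqslant1$, we use the fact that the row sums and the column sums of $D$ have the same total to write

$$T=\sum_{j:\,v_j<u_k}\ \sum_i d_{ij}\;-\sum_{i:\,u_i<u_k}\ \sum_j d_{ij},$$

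and again only specified lines occur. The proofs of Proposition 1 and Theorem 1 now apply as they stand, with $\xi_i$ and $\eta_j$ required to vanish on unspecified lines.

For the last assertion, measure errors against all the line sums of $Q$. The errors of the modified iterates tend to $0$ because these iterates tend to $Q$. Those of the ordinary iterates tend to $0$ by Proposition 1 with $B=Q$. The original Lemma 1, applied to the $n$th iterates of the two procedures, shows that they have the same limit. $\square$

*Remark.* If just one column sum is unspecified, its value is forced by the other sums, and we recover Theorem 2 of [7]. The case in which both row and column sums are missing was suggested there on numerical evidence. It belongs to the setting of general entropy projection methods such as [3], and we claim only the short proof.
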